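# Distance-based docking of input-constrained linear vehicles from constant-factor range readings

Claude

*Autonomous unpublished manuscript*

*Abstract*— Nguyen, Qiu, Cao, Nguyen and Xie proved that a discrete-time single integrator with bounded velocity can dock asymptotically at an unknown landmark, given exact ranges and exact odometry. We extend this theorem to every known discrete-time linear vehicle that bounded inputs can dock from all initial states. No odometry is used. Each range reading may be wrong by an arbitrarily large known factor $\kappa$, and by a bounded additive error of unknown size. Docking is exponential when only the multiplicative error is present. Otherwise the ultimate distance is linear in the additive error and in the process disturbance, provided that the disturbance is below a threshold depending on $\kappa$. For $p$-th order integrators in $\mathbf R^m$ with input bound $U$, the best possible threshold is $U\kappa^{-p(m-1)}$, up to constants depending on $m$ and $p$.

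## I. Introduction

A UAV without satellite positioning can often still sense its distance to a beacon. A distance carries no direction, so the vehicle must move in order to locate the beacon, and this motion must die out if it is to dock there. The conflict becomes severe when the distance is inferred from signal strength and is known only within a factor. Small probing motions then reveal nothing, while large ones take a long time under actuator limits.

Our starting point is Theorem IV.1 of Nguyen et al. [1], which gives asymptotic docking for a saturated single integrator with exact range and odometry. Other vehicle dynamics are left there for future work. We strengthen that theorem in three ways.

1. *Dynamics.* For a known linear model, docking from range readings is possible if and only if docking is possible with full knowledge of the state (Theorem IV.1).
2. *Sensing.* Readings within any fixed factor $\kappa$ of the distance suffice, even when an adversary chooses them. The closed loop converges exponentially, up to an error that is linear in bounded additive range errors of any size and in sufficiently small disturbances. Without these two perturbations, the factor need not be known (Corollary IV.1).
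3. *Sharpness.* For integrators of any fixed order and dimension, we determine how the largest tolerable disturbance depends on $\kappa$ (Theorem V.1). In the model of [1], the critical speed of a drifting landmark is of order $U\kappa^{1-m}$.

Adaptive range-based pursuit and circumnavigation go back to [2], [3]. A least-squares variant of the discrete-time scheme appears in [4]. The journal version [5] of [1] adds an analysis of range noise, and [6] treats relative docking and formations. These schemes combine ranges with self-position or odometry in a regression, which a constant-factor error invalidates. Nešić and Sontag [7] obtained input-to-state stabilization from the magnitude of the output, for single-input single-output systems without an input bound. See also [8] for a scalar integrator and [9] for stabilization at an unobservable target.

The closest sensor model is that of Cabello and Giannopoulos [10]. They reach a static target by repeatedly halving a constant-factor distance estimate, with a searcher that has no dynamics and suffers no disturbance. Bounded-input stabilization with exact linear measurements is classical [11]. To our knowledge, no earlier result combines general linear dynamics and bounded inputs with constant-factor range readings.

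We borrow halving by exhaustive search, and guessing an unknown factor, from [10]. Zooming in and out comes from quantized control [12], [13], and our weighted norms are those of homogeneous control [14]. The main new difficulty is that Jordan blocks of different sizes must be searched on different time scales through one scalar reading. We regulate the long blocks while treating the short ones as sensor noise. The reading then becomes a constant-factor measurement of the short blocks alone. The factor is worse, but every factor is allowed, so an induction closes.

Section II states the problem and Section III presents the scheme. Section IV proves the main theorem, Section V proves sharpness, and Section VI concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, $|\cdot|$ is the maximum norm, and $\Delta$ is the forward difference in the time index. The letter $c$ denotes a positive constant that may change from line to line. It never depends on the time, the initial state or the error signals.

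## II. Problem Formulation

Let $q_k\in\mathbf R^m$ be the position relative to the landmark and $d_k=\|q_k\|$. Consider

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad q_k=Cx_k,\qquad \|u_k\|\le U, \tag{1}$$

where $x_k\in\mathbf R^n$ and $U>0$. The unmeasured disturbance $w_k$ accounts for wind, actuation error and landmark motion. The only measurement is a number $y_k$ satisfying

$$d_k-\nu_k\le y_k\le \kappa d_k+\nu_k,\qquad \kappa\ge1,\quad \nu_k\ge0. \tag{2}$$

A *controller* is a deterministic causal rule $(y_0,\dots,y_k)\mapsto u_k$ with $\|u_k\|\le U$. It may depend on $A,B,C,U,\kappa$, but not on $x_0$, $\nu_k$ or $w_k$. *Docking* means $d_k\to0$. The setting of [1] is $A=C=I$, $B=TI$, $\kappa=1$, $\nu_k=0$, $w_k=0$, where $T$ is the sampling period.

**Assumption II.1.** The pair $(A,C)$ is detectable.

This loses no generality, since factoring out the unobservable subspace does not change $q_k$. The decisive condition will be the one familiar from [11]:

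$$(A,B)\text{ is stabilizable, and }A\text{ has spectral radius at most }1. \tag{3}$$

Let $p_1,\dots,p_s$ be the sizes of the complex Jordan blocks of $A$ with eigenvalues on the unit circle. Put $\bar p=\max p_i$, $\underline p=\min p_i$ and $\gamma=1/\underline p$. If $s=0$, put $\bar p=\gamma=1$.

**Remark II.1.** The scheme of [1] is not exponentially convergent. In its notation, take $\Gamma=\alpha I$ with $\alpha(TU)^2<1$, as in its experiments, and let $\phi_k=q_{k+1}-q_k$. The estimation error satisfies $\|\tilde q_k\|\ge\|\tilde q_0\|\prod_{j<k}(1-\alpha\|\phi_j\|^2)$, and the control law shows that $q_k\to0$ forces $\tilde q_k\to0$. Thus $\sum\|\phi_k\|^2=\infty$, and hence $\sum d_k^2=\infty$, unless the initial estimate is exact. With exact data one could trilaterate instead, but under (2) this is no longer available.

## III. A Sweep-and-Zoom Scheme of Localization and Navigation

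In this section we assume (3) and $s\ge1$.

### A. Reduction to integrator chains

A *chain system* is a fully actuated system

$$z_{k+1}=Fz_k+v_k+\omega_k,\qquad (Fz)^{i,l}=z^{i,l}+z^{i,l+1}, \tag{4}$$

where $1\le i\le s$, $1\le l\le p_i$ and $z^{i,p_i+1}=0$. We call $z^{i,1}$ the *head* of chain $i$. A reading $Y_k$ is received before $v_k$ is chosen.

To reduce (1) to this form, split $x=x^c+x^s$ along the spectral subspaces $X_c$ and $X_s$ of the eigenvalues on and inside the unit circle. On $X_c$, the Jordan–Chevalley decomposition gives $A^{2n}=OF$ with real commuting factors. All integer powers of $O$ are uniformly bounded, and $F$ is unipotent with block sizes $p_i$. We use a real Jordan basis of $F$ on $X_c$.

By detectability, $\max_{0\le i<n}\|CA^ix\|$ is a norm on $X_c$. So there are $c_2,c_3$ with

$$|O^{-j}x|\le c_2\max_{0\le i<n}\|CA^ix\|\le c_3|O^{-j}x|\qquad(x\in X_c,\ j\ge0).$$

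Divide time into *frames* starting at $t_j=2nj$. For a scaling factor $\Lambda>0$, set

$$z_j=\Lambda O^{-j}x^c_{t_j},\qquad Y_j=\Lambda c_2\max_{0\le i<n}y_{t_j+i}.$$

In the first $n$ steps of frame $j$, apply zero input and form $Y_j$. In the last $n$ steps, apply inputs whose forced response at the end of the frame is $\Lambda^{-1}O^{j+1}v_j$. Stabilizability places $X_c$ in the reachable subspace, so these inputs can be taken as a fixed linear function of that vector.

Then $z_j$ obeys (4). Let $e_j$ be the maximum of $\nu_k+\|w_k\|$ over frame $j$. There is $c_4$, depending only on $(A,B,C)$, such that, with $k$ ranging over frame $j$,

$$\begin{gathered}\|u_k\|\le c_4|v_j|/\Lambda,\qquad |\omega_j|\le c_4\Lambda\max_k\|w_k\|,\qquad \|x^s_{t_{j+1}}-A^{2n}x^s_{t_j}\|\le c_4e_j,\\ |z_j|-h_j\le Y_j\le c_3\kappa|z_j|+h_j,\qquad h_j=c_4\kappa\Lambda(\|x^s_{t_j}\|+e_j).\end{gathered} \tag{5}$$

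Until Theorem IV.1 we work only with (4), and we again write $k$ for time and $\kappa$ for the factor. Given a *cap* $\delta\in(0,1]$, we say that the data have *level* $r>0$ at time $k$ if

$$|z_k|-r\le Y_k\le\kappa|z_k|+r,\qquad|\omega_k|\le\min\{\delta,r\}. \tag{6}$$

We measure the state by

$$\rho(z)=\max_{i,l}\max\{|z^{i,l}|,\ |z^{i,l}|^{p_i/(p_i-l+1)}\},\qquad\|z\|_\tau=\max_{i,l}\tau^{l-1}|z^{i,l}|\quad(\tau\ge1).$$

Note that $|z|\le\rho(z)\le\max\{|z|,|z|^{\bar p}\}$, that $\rho(tz)\le\max\{t,t^{\bar p}\}\rho(z)$ for $t>0$, and that $\|Fz\|_\tau\le(1+1/\tau)\|z\|_\tau$. For chains of a common length $p$, $H\ge1$ and $\tau=\lfloor H^{1/p}\rfloor$,

$$\rho(z)\le H\ \Longrightarrow\ \|z\|_\tau\le H\ \Longrightarrow\ \rho(2^{-p}z)\le H. \tag{7}$$

### B. Sweeping estimator and steering law

Fix an integer $\tau\ge2\bar p$. For $g:\mathbf R\to\mathbf R^s$, let $[g]_k$ be the state with coordinates $\Delta^{l-1}g_i(k/\tau)$. The input $v_k=[g]_{k+1}-F[g]_k$ has the entry $\Delta^{p_i}g_i(k/\tau)$ at the end of chain $i$, and zeros elsewhere. Every free motion $F^kz_0$ equals $[P]_k$ for some polynomials $P_i$ of degree less than $p_i$.

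Fix smooth functions $\psi,\chi:\mathbf R\to[0,1]$. Here $\psi$ is supported in $[\frac12,\bar p+1]$ and equals 1 on $[1,\bar p+\frac12]$, while $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $c_0=(\bar p+3)e^{\bar p+2}$. For integers $Q,G\ge2$ and a radius $D>0$, define

$$\sigma_i(t)=\cos(\pi G^{i-1}t)\quad(1\le i\le s),\qquad b(t)=c_0D\,\psi(t)\sigma(Qt).$$

For $j=1,\dots,\bar p$, let $k_j$ be the first minimizer of $Y_k$ in the window $j\tau\le k\le(j+1/Q)\tau$. Estimate the free motion by the polynomials $\hat P_i$ of degree less than $p_i$ with

$$\hat P_i(j)=-b_i(k_j/\tau),\qquad j=1,\dots,p_i.$$

The *sweep* lasts $N=(\bar p+2)\tau$ steps and applies

$$v_k=[g]_{k+1}-F[g]_k,\qquad g(t)=b(t)-\chi(t-\bar p-1)\hat P(t). \tag{8}$$

This is causal, because $v_k$ involves $\hat P$ only when $k>(\bar p+1)\tau-\bar p$, which is after the last window. Also $[g]_0=0$ and $[g]_N=-[\hat P]_N$.

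### C. Main algorithm

A *routine* is a causal input rule for (4) with a fixed number of steps.

**Definition III.1.** A *halving family* with input bound $V$ and cap $\delta$ consists of a constant $K\ge\max\{1,V\}$ and, for each scale $D>0$, a routine of length $1\le N\le K(1+D^\gamma)$ such that:

1. $|v_k|\le\min\{V,KD\}$, whatever the readings are.
2. If $\rho(z_0)\le D$ and the data have level $D/K$ for $0\le k<N$, then $\rho(z_k)\le KD$ for $k\le N$, and $\rho(z_N)\le D/2$.

Proposition IV.3 will construct such families from sweeps. Given one, set $K_1=\kappa K+1$ and $L=c_1(K_1+1)$, with $c_1$ from Lemma IV.1 below. Choose an integer $J$ with $2^J\ge L^2$.

---

**Algorithm 1** Sweep and zoom

---

Start an *epoch* of any scale $D_0>0$. An epoch of scale $D$ proceeds as follows.

1. Run the routines of scales $D,D/2,\dots,2^{-J}D$ in turn. Repeat the last routine in full until it has been in use for at least $\bar pD^\gamma$ steps.
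2. Before each input of a routine of scale $D'$, test whether $Y_k\le K_1D'$. If not, *abort*, and start an epoch of scale $LD$ at the same time $k$.
3. If the epoch is *completed* without an abort, start an epoch of scale $D/L$.

---

Only finitely many aborts occur at one time, since the thresholds grow geometrically. Let $D_k$ be the scale of the current epoch just before $Y_k$ is examined, and put

$$S_k=\max\{\rho(z_k),D_k\}.$$

We always have $|v_k|\le\min\{V,KLS_{k+1}\}$.

## IV. Convergence Analysis

We first show that any halving family makes Algorithm 1 robustly stable. We then use this fact to construct halving families inductively.

### A. Stability

The following inequality is of Landau–Kolmogorov type.

**Lemma IV.1.** *For each $K\ge1$ there is $c_1\ge1$ with the following property. Let $H>0$, and suppose that $|z_k|\le H$ and $|v_k+\omega_k|\le(K+1)\min\{1,H\}$ for $a\le k<b$. If $\rho(z_a)\le H$ or $b-a\ge\bar pH^\gamma$, then $\rho(z_b)\le c_1H$.*

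*Proof.* We may assume $b>a$. Then $|z_b|\le(K+3)H$, which settles the case $H\le1$.

For $H>1$, consider one chain, of length $p$, and let $\tau=\lfloor H^{1/p}\rfloor$. Since $\|v_k+\omega_k\|_\tau\le(K+1)H/\tau$, the forced response over at most $p\tau$ steps has $\tau$-norm at most $cH$.

If $b-a<p\tau$, the first alternative must hold. Then (7) gives $\|z_a\|_\tau\le H$, so $\|z_b\|_\tau\le cH$. Otherwise, write the free motion starting at time $b-p\tau$ as $[P]$. We have $|P(j)|\le cH$ for $j=0,\dots,p-1$. By interpolation, $P$ and its derivatives are bounded by $cH$ on $[0,2p]$, so again $\|z_b\|_\tau\le cH$. Now apply (7). ∎

**Proposition IV.1** (Linear gain of the zoom). *For every halving family there is $M\ge1$ such that Algorithm 1 has the following property, whatever happened before time $a$. Suppose that the data have level $r$ for $a\le k<b\le\infty$, and let $R\ge\max\{S_a,r\}$. Then for all times $a\le k\le b$,*

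$$S_k\le MR,\qquad\text{and}\qquad S_k\le Mr\ \text{ if }\ k-a\ge M\big(1+R^\gamma+\log(R/r)\big). \tag{9}$$

*Proof.* By causality we may continue the data without errors and assume $b=\infty$. Put $r_*=2^JKr$. Call an epoch starting at a time $t\ge a$ *high* if its scale satisfies $D\ge r_*$, and *good* if in addition $\rho(z_t)\le D$. We use three facts.

(F1) *A good epoch is completed.* Each of its routines has a scale $D'\ge Kr$. Inductively, each starts with $\rho\le D'$, so its readings satisfy $Y_k\le\kappa KD'+r\le K_1D'$.

(F2) *A completed high epoch ends with $\rho\le D/L$.* During its last $\lceil\bar pD^\gamma\rceil$ steps, the tests give $|z_k|\le H:=(K_1+1)2^{-J}D\le D$. Lemma IV.1 yields $\rho\le c_1H\le D/L$.

(F3) *Let $a\le t\le t'$ and $D\ge\max\{\rho(z_t),r\}$. If all inputs on $[t,t')$ come from epochs of scale at most $D$, then $\rho(z_{t'})\le LD$.* This is Lemma IV.1 with $H=(K_1+1)D$.

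By (F1) and (F2), a completed high epoch is followed by good epochs of decreasing scale, until a time at which $S<r_*$.

*Boundedness.* Fix $t\ge a$. All scales lie on the grid $D_0L^{\mathbf Z}$. Let $D^+$ be the least grid point that is at least $\max\{S_t,r_*\}$. If the scale ever exceeds $D^+$ after time $t$, the first such epoch has scale $LD^+$ and is good by (F3). The scale then decreases until $S<r_*\le D^+$, and the argument starts again. Thus no scale exceeds $LD^+$, and (F3) gives

$$S_k\le L^3\max\{S_t,r_*\}\qquad(k\ge t\ge a). \tag{10}$$

This proves the first bound in (9).

*Decay.* An epoch of scale $D$ lasts at most $c(1+D^\gamma)$ steps. So the epoch in progress at time $a$ ends within $c(1+R^\gamma)$ steps. Put $H=(K_1+1)r_*$, and consider the following $\lceil\bar pH^\gamma\rceil$ steps, endpoints included. If no high epoch starts in this interval, Lemma IV.1 gives $S\le Lr_*$ at its end.

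Otherwise a high epoch starts. The scale then increases until some epoch is completed, and afterwards decreases until $S<r_*$. Each grid scale in $[r_*,cR]$ is used at most twice in this process. Summing the durations gives at most $c(1+R^\gamma+\log(R/r))$ steps.

In both cases, (10) applied at the time reached proves the second bound. ∎

### B. Convergence

**Lemma IV.2.** *Let $I_1$ be a unit interval with integer endpoints, and let $f:I_1\to[-1,1]^s$ be 1-Lipschitz in the maximum norm. Then $|\sigma-f|\le5/G$ on some closed subinterval of length $G^{-s}$.*

*Proof.* Suppose that the endpoints of $I_i$ are consecutive multiples of $G^{1-i}$. There $\sigma_i$ takes the values $1$ and $-1$, so $\sigma_i-f_i$ has a zero in $I_i$. Divide $I_i$ into $G$ equal parts and let $I_{i+1}$ be one containing this zero. On it, $|\sigma_i-f_i|\le(\pi G^{i-1}+1)G^{-i}\le5/G$. The interval $I_{s+1}$ has the required property. ∎

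**Proposition IV.2** (Contraction by a sweep). *For $\varepsilon\in(0,1)$ there are $Q\ge2$ and $c_\varepsilon\ge1$, depending only on $\varepsilon$ and the chain lengths, with the following property. For $\kappa\ge1$ put*

$$G=\lceil\kappa\rceil Q,\qquad W=c_\varepsilon\kappa^{\bar p(s-1)},\qquad\tau_0=\max\{2\bar p,\ QG^s,\ WG\}.$$

*For every integer $\tau\ge\tau_0$ and every $D>0$, the sweep (8) satisfies:*

*(a) $|v_k|\le WD\tau^{-\underline p}$, whatever the readings are.*

*(b) If $\|z_0\|_\tau\le D$ and $\|\omega_k\|_\tau\le D/(Q\tau)$ for $k<N$, then $\|z_k\|_\tau\le WD$ for $k\le N$, whatever the readings are.*

*(c) If in addition $|z_k|-D/Q\le Y_k\le\kappa|z_k|+D/Q$ for $\tau\le k<N$, then $\|z_N\|_\tau\le\varepsilon D$.*

*Proof.* In this proof $c$ depends only on the chain lengths. Write $z_k=a_k+[g]_k$, where $a_k$ is the motion with zero input, and let $F^kz_0=[P]_k$. Under the hypotheses of (b), the bound $(1+1/\tau)^N\le e^{\bar p+2}$ gives

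$$\|a_k\|_\tau\le c_0D,\qquad\|a_k-[P]_k\|_\tau\le c_0D/Q\qquad(k\le N). \tag{11}$$

The values interpolated by $\hat P$ are always bounded by $c_0D$. Hence $g$ and its first $\bar p$ derivatives are bounded by $c(QG^{s-1})^{\bar p}D$ on $[0,\bar p+3]$. An $l$-th difference of $g(k/\tau)$ is at most $\tau^{-l}\sup|g^{(l)}|$, and $G\le2\kappa Q$. This gives (a) and (b), with $c_\varepsilon$ determined by $Q$.

For (c), let $\alpha_k$ be the vector of heads of $a_k$. By (11), $|\alpha_{k+1}-\alpha_k|\le2c_0D/\tau$. The piecewise linear interpolant of $-\alpha_k/(c_0D)$, as a function of $Qk/\tau$, is therefore 1-Lipschitz with values in $[-1,1]^s$. The sample spacing is $Q/\tau\le G^{-s}$.

By Lemma IV.2, window $j$ contains a time $k$ at which the heads of $z_k$ are at most $5c_0D/G$ in size. By (b), the other coordinates are at most $WD/\tau\le D/G$. Since $k_j$ minimizes the reading,

$$|\alpha_{k_j}+b(k_j/\tau)|\le|z_{k_j}|\le Y_k+D/Q\le(5c_0+2)D/Q.$$

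Moreover, $|\alpha_{k_j}-\alpha_{j\tau}|\le2c_0D/Q$ and $|\alpha_{j\tau}-P(j)|\le c_0D/Q$. Thus $|\hat P_i(j)-P_i(j)|\le cD/Q$ for $j\le p_i$. Finally,

$$z_N=(a_N-[P]_N)+[P-\hat P]_N,$$

so interpolation and (11) give $\|z_N\|_\tau\le cD/Q$. Choose $Q\ge c/\varepsilon$. ∎

By (a), a sweep of large radius $D$ needs a time of order $D^{1/\underline p}$ to keep its inputs bounded. Over that time, a small disturbance can move a longer chain by much more than $D$. Step 2 below removes this obstacle.

**Proposition IV.3** (Existence of halving families). *Every chain system has a halving family for every $\kappa\ge1$. If all chains have length $p$, one can take $V=c\kappa^{p(s-1)}$, with $c$ and the cap $\delta$ independent of $\kappa$.*

*Proof.* We use induction on the number of distinct chain lengths. Steps 1 and 2 construct the routines for $D\ge D_1$, with a suitable $D_1\ge1$, and Step 3 treats $D<D_1$. The constant $K$ is chosen last, large enough for all the requirements below.

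In Steps 1 and 2, let $p=\underline p$ and $\tau=\lfloor D^{1/p}\rfloor$. On chains of length $p$, the bound $|\omega_k|\le1/Q$ implies $\|\omega_k\|_\tau\le D/(Q\tau)$.

**Step 1: equal lengths.** Take $\varepsilon=2^{-p-1}$ and $\delta=1/Q$, and let $D_1$ be so large that $\tau\ge\tau_0$. Use one sweep of radius $D$. Its length is at most $(p+2)D^\gamma$ and its inputs are at most $2^pW$. If $\rho(z_0)\le D$ and the data have level $D/Q$, then Proposition IV.2 and (7) give $\rho(z_k)\le(2^pW)^pD$ and $\rho(z_N)\le D/2$.

**Step 2: unequal lengths.** Write $z=(z',z'')$, where $z'$ collects the chains of length $p$. By induction, $z''$ has a halving family for the factor $\kappa$, with input bound $V''$, cap $\delta''$ and exponent $\gamma''<1/p$. Let $M$ be its constant in Proposition IV.1.

Apply Proposition IV.2 to $z'$, with the factor $\kappa^2M$ and with $\varepsilon=(2^{p+2}\kappa M)^{-1}$. This gives $Q,W,\tau_0$. Put

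$$\delta=\min\{\delta'',1/Q\},\qquad\eta=(8\kappa MQ)^{-1}.$$

The routine performs one sweep of radius $D$ on $z'$. Simultaneously it runs Algorithm 1 on $z''$, with initial scale $D$. Both receive the same readings $Y_k$. The inputs are bounded by $\max\{2^pW,V''\}$.

Suppose that $\rho(z_0)\le D$ and that the data have level $\eta D$. Parts (a) and (b) of Proposition IV.2 do not depend on the readings, so

$$\|z'_k\|_\tau\le WD,\qquad|z'_{k+1}-z'_k|\le3WD/\tau. \tag{12}$$

Viewed as data for $z''$, the readings and disturbances have level $\kappa|z'_k|+\eta D$ at time $k$. This is at most $(\kappa W+1)D$. Let $S_k$ refer to the algorithm on $z''$. Since $S_0\le D$, (9) gives

$$S_k\le R_1:=M(\kappa W+1)D\qquad(k\le N). \tag{13}$$

Set $\Theta=\lceil M(1+R_1^{\gamma''}+\log(R_1/(2\eta D)))\rceil$. As $D\to\infty$ we have $\Theta=O(D^{\gamma''})=o(\tau)$. Choose $D_1$ so that $\tau\ge\tau_0$ and $3\kappa W\Theta/\tau\le\eta$ for all $D\ge D_1$. In particular, $\Theta\le\tau$.

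Fix $\tau\le k\le N$. By (12), the data for $z''$ have level $r=\kappa|z'_k|+2\eta D$ throughout $[k-\Theta,k)$, and $2\eta D\le r\le R_1$. Applying (9) from time $k-\Theta$ gives

$$\rho(z''_k)\le M(\kappa|z'_k|+2\eta D). \tag{14}$$

Substitution in (6) yields

$$|z'_k|-D/Q\le Y_k\le\kappa^2M|z'_k|+D/Q\qquad(\tau\le k<N).$$

Thus Proposition IV.2(c) applies to $z'$, and $\|z'_N\|_\tau\le\varepsilon D$. By (7), $\rho(z'_N)\le D/4$. By (14), $\rho(z''_N)\le M(\kappa\varepsilon+2\eta)D\le D/2$. Finally, (12) and (13) bound $\rho(z_k)$ by a constant times $D$ throughout the routine.

**Step 3: bounded scales.** Apply Proposition IV.2 to the whole system with $\varepsilon=1/2$, obtaining $Q_1,W_1,\tau_1$. Fix an integer $\tau\ge\max\{\tau_1,D_1\}$. If $\rho(z_0)\le D<D_1$, then $\|z_0\|_\tau\le\tau^{\bar p-1}D$.

Run $I$ consecutive sweeps with radii $2^{-i}\tau^{\bar p-1}D$, $0\le i<I$. Data of level $D/K$ satisfy the hypotheses of all these sweeps once $K\ge2^IQ_1\tau$. Hence

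$$|z_k|\le W_1\tau^{\bar p-1}D,\qquad|z_N|\le2^{-I}\tau^{\bar p-1}D.$$

On the bounded set $|z|\le W_1\tau^{\bar p-1}D_1$ we have $\rho(z)\le c|z|$, with $c$ independent of $I$. A fixed large $I$ therefore gives $\rho(z_k)\le cD$ and $\rho(z_N)\le D/2$. The length is constant, and the inputs are at most $W_1\tau^{\bar p-1-\underline p}D$.

For equal lengths this last bound is $W_1D/\tau\le W_1$. So $V=\max\{2^pW,W_1\}$ and the cap from Step 1 have the stated form. ∎

**Theorem IV.1.** *Under Assumption II.1, the following statements are equivalent.*

*(i) For $w_k\equiv0$ and every $x_0$, some input sequence with $\|u_k\|\le U$ achieves $d_k\to0$.*

*(ii) Condition (3) holds.*

*(iii) For every $\kappa\ge1$ there are $\mu_0,c>0$ and, for each $D_0>0$, a controller using only the readings (2), with the following property. Whenever $\mu=\sup_k\|w_k\|\le\mu_0$ and $\nu=\sup_k\nu_k<\infty$, every trajectory satisfies*

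$$\|x_k\|+\|u_k\|\le cR\min\{1,\ e^{R^\gamma-k/c}\}+c(\nu+\mu),\qquad R=D_0+\|x_0\|+\|x_0\|^{\bar p}, \tag{15}$$

$$\limsup_{k\to\infty}(\|x_k\|+\|u_k\|)\le c\limsup_{k\to\infty}(\nu_k+\|w_k\|). \tag{16}$$

*If these statements hold, $s\ge1$ and $p_1=\dots=p_s=p$, then one can take $\mu_0=c'U\kappa^{-p(s-1)}$, where $c'>0$ depends only on $(A,B,C)$.*

*Proof.* Clearly (iii) implies (i).

**(i) implies (ii).** Choose $E$ such that $A-EC$ is Schur stable. Since $x_{k+1}=(A-EC)x_k+Eq_k+Bu_k$, docking implies $\limsup\|x_k\|\le cU$. If (3) fails, there is a complex row vector $\xi\ne0$ with $\xi A=\lambda\xi$, where either $|\lambda|>1$, or $|\lambda|=1$ and $\xi B=0$. In both cases,

$$|\xi x_{k+1}|\ge|\lambda||\xi x_k|-\|\xi B\|U\ge|\xi x_k|$$

whenever $|\xi x_k|$ is large. Taking $|\xi x_0|$ large gives a contradiction.

**(ii) implies (iii).** If $s=0$, use $u_k=0$. Otherwise use the reduction of Section III-A, and run Algorithm 1 with initial scale $D_0$ and a halving family for the factor $c_3\kappa$. Set

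$$\Lambda=c_4V/U,\qquad\mu_0=\delta/(c_4\Lambda).$$

By (5), $\|u_k\|\le U$ and $|\omega_j|\le\delta$. For equal block sizes, Proposition IV.3 gives the stated value of $\mu_0$.

Put $\bar e=\nu+\mu$. By (5), $\|x^s_{t_j}\|\le c(\lambda^j\|x_0\|+\bar e)$ for some $\lambda\in(0,1)$. So from any frame $a$ onward, the data have level $c(\lambda^aR+\bar e)$. Since $S_0\le cR$, (9) gives $S_j\le c(R+\bar e)$ for all $j$. For $k$ in frame $j$ we also have

$$\|x_k\|+\|u_k\|\le c\,(S_j+S_{j+1}+\|x^s_{t_j}\|+e_j). \tag{17}$$

The left side is thus always at most $c(R+\bar e)$, which proves (15) if $\bar e\ge R$.

Now let $\bar e<R$ and $\eta\in(0,R]$. Apply (9) from frame $a=\lceil\log(R/\eta)/\log(1/\lambda)\rceil$. There is a constant $c_5$ such that the right side of (17) is at most $c(\eta+\bar e)$ whenever $j\ge c_5(1+R^\gamma+\log(R/\eta))$. Take $\eta=R\exp(1+R^\gamma-j/c_5)$ if this is at most $R$, and use the uniform bound otherwise. Since $j\ge k/(2n)-1$, this proves (15).

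Finally, $\limsup\|x^s_{t_j}\|\le c\limsup e_j$. So every $r>c\limsup e_j$ is a level from some frame onward, and (9) and (17) give (16). ∎

**Corollary IV.1** (Uncalibrated sensors). *Suppose that Assumption II.1 and (3) hold and that $w_k\equiv0$. One controller, depending only on $A,B,C,U$, achieves exponential docking whenever $\theta^{-1}d_k\le y_k\le\theta d_k$ for some unknown finite $\theta$. The constants in the decay may depend on $\theta$ and $x_0$.*

*Proof.* Make attempts $i=1,2,\dots$. Attempt $i$, starting at time $T_i$, feeds $2^iy_k$ to the controller for $\kappa=4^i$ and $D_0=1$. Let $\beta_k$ be the right side of (15) with $\nu=\mu=0$, with $\|x_0\|$ replaced by $2^{T_i}$ and $k$ by $k-T_i$. If $2^iy_k>4^i\|C\|\beta_k$, apply zero input and begin the next attempt at time $k+1$.

Under (3) and bounded inputs, $\|x_k\|$ grows at most polynomially. Since $T_i\ge i-1$, every sufficiently late attempt has $2^i\ge\theta$ and $\|x_{T_i}\|\le2^{T_i}$, and by (15) it is never abandoned. So some attempt lasts forever, and its test forces $d_k\le\theta y_k$ to decay exponentially. ∎

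**Remark IV.1.** Exact docking also survives small unmeasured actuation errors. If $\nu_k\to0$ and $\|w_k\|\le\eta\|u_k\|$ with $\eta<\min\{1/c,\mu_0/U\}$, then (16) gives $x_k\to0$.

**Remark IV.2.** The linear dependence on $\nu$ cannot be improved. For a single integrator, two landmarks $2\nu$ apart are both consistent with readings equal to the average of the two distances, so $\limsup d_k\ge\nu$ for one of them. For equal block sizes and fixed $D_0$, the transient in (15) lasts $O(1+\|x_0\|)$ steps. This order is necessary in the worst case, because $|\xi x_k|$ falls by at most $\|\xi B\|U$ per step when $\xi A=\lambda\xi$ and $|\lambda|=1$. We do not claim an optimal transient for unequal block sizes.

## V. The Largest Tolerable Disturbance

Consider the $p$-th order integrator

$$\Delta^pq_k=u_k+w_k,\qquad q_k\in\mathbf R^m,\quad\|u_k\|\le U,\quad\|w_k\|\le\mu, \tag{18}$$

with state $(q_k,\Delta q_k,\dots,\Delta^{p-1}q_k)$. After the sampling period is absorbed in the units, $p=1$ is the model of [1] with a landmark of speed at most $\mu$. For $p=2$, the constraints are on accelerations.

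**Theorem V.1.** *There are $0<c_-<c_+$, depending only on $m$ and $p$, such that the following hold for all $\kappa\ge1$ and $U>0$.*

1. *If $\mu\le c_-U\kappa^{-p(m-1)}$, some controller achieves (15) and (16) for (18).*
2. *If $\mu\ge c_+U\kappa^{-p(m-1)}$, then for every controller there are an initial state, an admissible disturbance and readings $d_k\le y_k\le\kappa d_k$ for which $d_k\to\infty$.*

The second part uses a swept-volume estimate, in the spirit of the static lower bound in [10]. It also uses the symmetric Lovász local lemma [15]: if each of finitely many events has probability at most $1/(e(d+1))$ and is mutually independent of all but at most $d$ of the others, then with positive probability none occurs.

*Proof.* Part 1 is Theorem IV.1 with $s=m$.

For part 2, scale so that $U=1$. Here $c$ depends only on $m$ and $p$. If $\mu>1$, a constant disturbance of norm $\mu$ overpowers every input. So assume $\mu\le1$. Taking $c_+>3^{p(m-1)}$ then forces $m\ge2$ and $\kappa>3$. Put $\theta=2/(\kappa-1)$, so that $\theta\le3/\kappa<1$.

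**Step 1: a random landmark.** Divide time into consecutive blocks $I_j=[T_j,T_{j+1})$, $j\ge0$, with $T_0=0$ and integer lengths $\ell_j=2^j\ell_0$. Put $R_j=c_*\mu\ell_j^p$. Choose independent points $\xi_j$, uniformly distributed in the balls of radius $R_j$ about the origin. On $I_j$ define

$$a(t)=(1-\chi_j(t))\xi_j+\chi_j(t)\xi_{j+1},\qquad\chi_j(t)=\chi((t-T_j)/\ell_j).$$

This curve is smooth. For a small $c_*$ depending only on $p$, we have $\|a^{(p)}\|\le\mu$ and hence $\|\Delta^pa(k)\|\le\mu$. Choose $\ell_0$ so that $R_0\ge1$.

Let $b_k$ solve $\Delta^pb_k=u_k$ from the zero state, where the controller is fed

$$y_k=\|b_k\|+R_{j+1}\qquad(k\in I_j).$$

The sequence $b_k$ is not random, and $q_k=b_k-a(k)$ is a trajectory of (18). On $I_j$ we have $d_k\le y_k\le d_k+2R_{j+1}$.

Let $E_j$ be the event that $d_k<\theta R_{j+1}$ for some $k\in I_j$. If no $E_j$ occurs, then $y_k\le\kappa d_k$ for all $k$ and $d_k\to\infty$. It remains to avoid all the $E_j$.

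**Step 2: the probability of $E_j$.** Write $R=R_{j+1}$. Only times with $\|b_k\|\le2R$ can cause $E_j$; call them *relevant*. Cut $I_j$ into at most $c\mu^{-1/p}$ pieces of at most $R^{1/p}$ steps each.

On a piece, write $b_k=P(k)+f_k$, where $P$ is the zero-input continuation from the start of the piece, a polynomial of degree less than $p$. After $i$ steps, the norm and the total variation of the forced response $f$ are at most $\binom ip\le R$. In particular, $\|P(k)\|\le3R$ at relevant times.

Cut the piece further into at most $mp$ intervals on which every coordinate of $P$ is monotone. Along the relevant times of one interval, the total variation of $P$ is at most $6mR$. The corresponding points $(b_k/R,\ k/\ell_j)$, taken in order, therefore form a polygonal line of length at most $6m+2$. Consequently all relevant times of $I_j$ can be divided into at most $c\mu^{-1/p}/\theta$ groups, in each of which these points have diameter at most $\theta$.

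Fix a time $k_*$ in a group. If some time in the group causes $E_j$, then $\|b_{k_*}-a(k_*)\|\le c\theta R$, because $a$ has speed at most $cR/\ell_j$ on $I_j$. One of the two weights in $a(k_*)$ is at least $1/2$, and the corresponding point is uniform in a ball of radius at least $2^{-p}R$. Conditioning on the other point bounds the probability by $c\theta^m$. Therefore

$$\Pr(E_j)\le c\mu^{-1/p}\theta^{m-1}\le c\,c_+^{-1/p}\le\frac1{3e}$$

when $c_+$ is large.

**Step 3: all blocks at once.** The event $E_j$ depends only on $\xi_j$ and $\xi_{j+1}$. By the local lemma with $d=2$, any finite collection of these events can be avoided. Their complements are closed subsets of a compact product of balls, so one choice of $(\xi_j)$ avoids them all. ∎

**Remark V.1.** For $m\ge2$, no controller for (18) can tolerate a fixed positive disturbance level for all factors $\kappa$. The absence of disturbances in Corollary IV.1 therefore cannot be replaced by a uniform smallness assumption.

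## VI. Conclusion and Future Works

For a known linear vehicle with bounded inputs, one constant-factor range reading per step permits docking whenever full knowledge of the state does. The resulting scheme tolerates bounded additive range errors of any size, together with small disturbances. For integrators, its disturbance tolerance has the optimal order in $\kappa$.

These results are theoretical. The constants are large, the sweeps make wide excursions, and no flight test is reported. Optimal tolerances for unequal Jordan block sizes, uncertain vehicle models and obstacle constraints are not addressed here.
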